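\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cd}{{\mathcal D}}
\newcommand{\cp}{{\mathcal P}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\av}{\mathsf E}
\newcommand{\inner}[1]{\langle #1 \rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Less noise saves data in learning halfspaces over sparse vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halfspaces over $3$-sparse vectors in $\R^n$ can be agnostically learnt from
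$O(n/\epsilon^2)$ examples. Daniely, Linial and Shalev-Shwartz showed that a
polynomial time learner needs nearly $n^{1.5}$ examples, if random
$\mathrm{3CNF}$ formulas are hard to refute. In their hard instances a quarter
of the labels are wrong. With no wrong labels, linear programming closes the
gap. We ask how much noise is needed to open it.

We show that a polynomial gap requires a noise rate of $n^{-o(1)}$. For every
fixed $k$ and $\delta>0$ we give a polynomial time algorithm that learns
halfspaces over $k$-sparse vectors from $O(n^{1+\delta}/\epsilon^2)$ examples,
with error $\exp\left((\log\log n)^{O(1)}\right)\cdot\OPT+\epsilon$. The
distribution, the weights and the nonzero entries of the examples are
arbitrary. The best approximation ratio previously known to us at this sample
size was $O(n/\log n)$. The proof rests on a structural fact: after splitting
features and rescaling examples, without looking at the labels, ordinary least
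squares explains an $n^{-o(1)}$ fraction of \emph{every} halfspace.
\end{abstract}

\section{Introduction}

A learner that must run in polynomial time may need many more examples than
one that need not. Daniely, Linial and Shalev-Shwartz \cite{DLS13} exhibited
this in a basic supervised problem, agnostic learning of halfspaces over
$3$-sparse vectors. The class has VC dimension $n+1$. Yet, under a
strengthening of Feige's hypothesis on random $\mathrm{3CNF}$ formulas
\cite{Feige02}, no efficient algorithm learns it from $n^{1.499}$ examples.

Noise is essential to their argument. In the hard distributions the best
halfspace has error about $1/4$, whereas a distribution on which some halfspace
is perfect can be learnt by linear programming from a linear number of
examples. Linear programming, however, breaks down very early. It needs about
$n$ examples with no mistake among them, and by repeated trials such a sample
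can be found only when the noise rate is $O(\log n/n)$. This leaves almost the
whole range of noise rates unexplained.

\begin{quotation}
\noindent{\em Question 1:} How noisy must the labels be before an efficient
learner of halfspaces over sparse vectors needs polynomially more data than an
inefficient one? Is a noise rate of $n^{-0.01}$ enough?
\end{quotation}

The answer to the second question is negative, for every constant sparsity.
Our contributions are:
\begin{itemize}
\item An efficient algorithm that uses $O(n^{1+\delta})$ examples and tolerates
adversarial label noise of rate $\exp\left(-(\log\log n)^{O(1)}\right)$
(Theorem \ref{thm:main}). The exponent $1+\delta$ does not grow with the
sparsity, and no complexity assumption is used.
\item A structure theorem for arbitrary lists of sparse vectors (Theorem
\ref{thm:subspace}). Given the unlabeled list, we compute one subspace of nearly
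linear dimension on which the label vector of every halfspace has a large
projection.
\end{itemize}

Our instances are vectors in $\mathbb Q^n$ with at most $k$ nonzero coordinates.
This includes the $k$-sparse vectors in $\{-1,1,0\}^n$ studied in
\cite{DLS13}. The hypotheses are the functions $\sign(\inner{w,x}+b)$ with
arbitrary real $w$ and $b$, and the learner may be improper. It is convenient to
express noise tolerance through the \emph{approximation ratio}. A learner has
ratio $\alpha$ if its error is at most $\alpha\cdot\OPT+\epsilon$, where $\OPT$
is the error of the best halfspace. Such a learner is useful up to a noise rate
of about $1/\alpha$. For efficient learners and every fixed $k\ge3$, we now have
the following picture.
\begin{enumerate}
\item Ratio $O(n/\log n)$ is achievable with $O(n/\epsilon^2)$ examples, by the
method of repeated trials of Kearns and Li \cite{KL93} (see also \cite{DLS14}).
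\item No fixed ratio below $2$ is achievable with $O(n^{1.499}/\epsilon^2)$
examples, under the stronger assumption of \cite{DLS13}. Indeed, the reduction
there separates errors arbitrarily close to $1/4$ from errors arbitrarily close
to $1/2$.
\item Ratio $\exp\left((\log\log n)^{O(1)}\right)$ is achievable with
$O(n^{1+\delta}/\epsilon^2)$ examples, for every $\delta>0$. This is our main
result.
\end{enumerate}

\subsection{Earlier work, obstacles, and our techniques}

Building on Hazan, Kale and Shalev-Shwartz \cite{HKS12}, the paper \cite{DLS13}
attains ratio $1$ over $\{-1,1,0\}^n$ with $\tilde O(n/\epsilon^2)$ examples for
$k=2$, and with $\tilde O(n^2/\epsilon^2)$ examples for $k=3$. The later
algorithms for strong refutation and tensor completion \cite{AOW15,BM16,GKM22}
need about $n^{k/2}$ constraints or entries to run in polynomial time. When the
weights are small integers, minimizing the hinge loss gives a ratio proportional
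to $k$ times the largest weight. But a halfspace over $3$-sparse vectors may
require exponentially large weights.

For dense vectors, Daniely \cite{Daniely16} ruled out ratio
$2^{\log^{1-\nu}n}$, for every $\nu>0$ and any polynomial number of examples,
assuming that random XOR formulas are hard to refute. Tiegel \cite{Tiegel23}
proved related hardness results from lattice assumptions. So our algorithm has
to use sparsity. It also has to use more than sparsity. For parities over sparse
vectors, the labels of distinct supports under a random hypothesis are pairwise
independent, and the analogue of Theorem \ref{thm:subspace} is false.

There are two obstacles. The first is \emph{cancellation}. The distribution may
live on examples for which $\inner{w,x}$ is exponentially smaller than its $k$
summands, so that no single weight says anything about the label. The space of
such $w$ can be large. For example, let the features be the edges of a complete
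graph, let the examples be its oriented triangles, and let $w$ be close to a
gradient. The second obstacle is \emph{scale}. The numbers $|\inner{w,x}|$ may
spread over polynomially many orders of magnitude, so that a few examples
dominate any convex loss. The usual remedies are outlier removal \cite{BFKV98}
and Forster's transform \cite{Forster02}, which Diakonikolas, Kane and Tzamos
\cite{DKT21} adapted to learning with noise. In $\R^n$ they guarantee a margin
on at best about a $1/n$ fraction of the examples, and adversarial noise of that
rate can erase it.

We work with many low dimensional spaces instead. First we split each feature
into several new features, until the examples form a hierarchy of overlapping
\emph{blocks} in which random walks mix in $O(\log\log n)$ rounds. We then show
that each block supports only $n^{o(1)}$ independent cancellations beyond those
already present in smaller blocks. We make these cancellations explicit, from
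the bottom of the hierarchy to the top, and at each level we rescale the
examples so that the new vectors are spread over their blocks.

Several ingredients have predecessors. Arora, Barak and Steurer \cite{ABS10}
decompose a graph into pieces with few large eigenvalues, and our splitting is a
relative of this for several partitions at once. Dvir, Saraf and Wigderson
\cite{DSW14} use the principle that short linear dependencies over the reals
force combinatorial clustering. Cohen et al.\ \cite{CLMMPS15} reduce the leverage
scores of a fixed matrix by shrinking a few rows. In our case the space to be
flattened moves as the rows shrink, and the lower levels must stay flat. The
final boosting step is standard \cite{DW00,Servedio03}.

\section{Background and notation}

The sparsity $k$ and the number $\delta\in(0,1)$ are fixed, and $K=2^k$.
Constants in $O(\cdot)$ may depend on $k$ and $\delta$. Logarithms are natural
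unless indicated. We write $\|\cdot\|$ for the Euclidean and operator norms,
$\Pi_V$ for the orthogonal projection on $V$, and $G^+$ for the pseudo-inverse
of $G$.

When $m\ge16$ examples are under discussion, a quantity is \emph{moderate} if it
is at most $\exp\left(O((\log\log m)^c)\right)$, with $c$ depending only on $k$.
A product of $O(\log\log m)$ quantities with a common moderate bound is
moderate. All moderate bounds below depend only on $m,k,\delta$. We round them
up to integers and build them into the algorithms.

\subsection{Learning algorithms}

Let $\cd$ be a distribution on pairs $(x,y)$, where $y\in\{\pm1\}$ and
$x\in\mathbb Q^n$ is a $k$-sparse vector of bounded bit length. Put
$\Err_\cd(f)=\Pr_\cd(f(x)\ne y)$, and let $\OPT(\cd)$ be the least error of a
halfspace. An algorithm \emph{learns with ratio $\alpha$} if for every $\cd$ and
$\epsilon\in(0,1)$, with probability at least $9/10$, it returns $f$ with
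\[
\Err_\cd(f)\le\alpha\cdot\OPT(\cd)+\epsilon .
\]
It is \emph{efficient} if both it and $f$ run in time polynomial in $n$,
$1/\epsilon$ and the bit length. Our ratio and our sample size do not depend on
the bit length.

\subsection{Blocks, words and closed sets}

Let $\Omega$ be a finite set with partitions $\cp_1,\ldots,\cp_k$. A \emph{type}
is a nonempty set $S\subseteq[k]$. Join two points if they share a part of
$\cp_i$ for some $i\in S$. The connected components are the \emph{$S$-blocks},
and their \emph{level} is $|S|$. Thus the $\{i\}$-blocks are the parts of
$\cp_i$, and for $S\subseteq T$ every $T$-block is a union of $S$-blocks. Blocks
of different types count as different even if they are equal as sets. Every
point lies in fewer than $K$ blocks.

Let $\av_S$ be the $\Omega\times\Omega$ matrix that averages a function over
each $S$-block. A \emph{word over $T$} of length $p$ is a product
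$\av_{S_1}\cdots\av_{S_p}$ with all $S_s\subseteq T$. The empty word is the
identity, and all words are doubly stochastic. A word \emph{covers $T$ $r$
times} if it can be cut into $r$ consecutive segments, in each of which the
union of the types is $T$.

A set $B\subseteq\Omega$ is \emph{$\theta$-closed} if every block $Q$ satisfies
$Q\subseteq B$ or $|Q\cap B|\le\theta|Q|$. Every set $X$ has a smallest
$\theta$-closed superset $\cl_\theta(X)$, which is obtained by repeatedly adding
a block that violates the condition.

\section{Learning from $n^{1+\delta}$ examples}

\begin{theorem}[main]\label{thm:main}
For every $k$ there is a constant $c$ such that the following holds for every
$\delta>0$. There is an efficient algorithm that learns halfspaces over
$k$-sparse vectors with ratio $\exp\left(O((\log\log n)^c)\right)$, using
$O\left(n^{1+\delta}/\epsilon^2\right)$ examples.
\end{theorem}

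We deduce it from the following theorem, which is proved in Section
\ref{sec:subspace}.

\begin{theorem}\label{thm:subspace}
Let $m\ge\max(n,16)$. Given $k$-sparse vectors $x_1,\ldots,x_m\in\mathbb Q^n$,
one can compute in deterministic polynomial time a subspace $V\subseteq\R^m$ of
dimension $O(nm^\delta)$ with the following property. If $w\in\R^n$ and
$\inner{w,x_e}\neq0$ for all $e$, then $h=(\sign\inner{w,x_e})_{e\in[m]}$
satisfies
\[
\|\Pi_Vh\|^2\ge\gamma m,
\]
where $1/\gamma$ is moderate.
\end{theorem}

{\em Proof idea:} Project the vector of labels on $V$. If the noise rate is well
below $\gamma$, the squared length of the projection is still of order
$\gamma m$. The interaction of each label with itself accounts for only $\dim V$
of this. The rest is correlation between each label and a prediction made from
the other labels. This gives a weak learner. We then boost it in a way that
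never puts much weight on the noisy examples.

\begin{proof} (of Theorem \ref{thm:main})
We may assume that $\delta<1$ and that $n$ is large. Append a coordinate $1$ to
every instance. On a finite sample, any halfspace can be shifted off the sample
points without changing their labels. So Theorem \ref{thm:subspace}, with $k+1$
and $n+1$, applies to all halfspaces. Use it with $m=\lceil n^{1+\delta/2}\rceil$
and with $\delta/8$ in place of $\delta$. Then
$\dim V=O(n^{1+\delta/4})\le\gamma m/8$.

{\em A weak learner.} Suppose that $\OPT(\cd)\le\gamma/16$. Choose $i\in[m]$
uniformly, and draw examples $(x_e,y_e)$ from $\cd$ for $e\ne i$. Given an
instance $x$, set $x_i=x$, compute $\Pi=\Pi_V$, and let
$f(x)=\sum_{e\ne i}\Pi_{ie}y_e$.

If $(x_i,y_i)$ is a fresh example, then the $m$ examples are i.i.d.\ and
independent of $i$. Let $\mathbf y$ be their label vector and let $h$ be the
label vector of a best halfspace. Then
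\[
\E\|\Pi\mathbf y\|^2\ge\tfrac12\E\|\Pi h\|^2-\E\|\mathbf y-h\|^2\ge\gamma m/4 .
\]
Both $\Pi$ and its diagonal part lie between $0$ and $I$, so their difference
has norm at most $1$. Hence
\[
\E[y_if(x_i)]=\frac{\E\left[\|\Pi\mathbf y\|^2-\tr\Pi\right]}{m}\ge\frac\gamma8,
\qquad
\E[f(x_i)^2]=\frac{\E\|(\Pi-\diag\Pi)\mathbf y\|^2}{m}\le1 .
\]
Let $g$ be $\gamma f/16$ clipped to $[-1,1]$. Clipping changes a number $t$ by at
most $t^2$, so $\E[y_ig(x_i)]\ge\rho:=\gamma^2/256$.

{\em Boosting.} Now let $\cd$ be arbitrary. Let $\ell(t)=e^{-t}$ for $t\ge0$ and
$\ell(t)=1-t$ for $t<0$, and let $\omega(t)=-\ell'(t)=\min(1,e^{-t})$. For
$|u|\le1/2$ we have $\ell(t+u)\le\ell(t)-(u-u^2)\omega(t)$.

Start with $F_0=0$. In round $s$ put $Z_s=\E_\cd\,\omega(yF_s(x))$, and let
$\cd_s$ have density $\omega(yF_s(x))/Z_s$ with respect to $\cd$. Obtain $m-1$
examples from $\cd_s$ by rejection sampling from fresh examples. Let $g_s$ be
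the output of the weak learner on them, and put $F_{s+1}=F_s+\rho g_s/2$.

Let $s^*$ be the first $s$ with $Z_s\le\max(16\OPT(\cd)/\gamma,\ \epsilon/4)$.
Note that $\Err_\cd(\sign F_{s^*})\le Z_{s^*}$. For $s<s^*$ we have
$\OPT(\cd_s)\le\OPT(\cd)/Z_s\le\gamma/16$. So, conditionally on the past, such a
round lowers $\E_\cd\,\ell(yF_s(x))$ by at least
$Z_s\rho^2/4\ge\epsilon\rho^2/16$ in expectation, and uses at most $4m/\epsilon$
examples in expectation. The loss starts at $1$ and is nonnegative. Therefore
$\E s^*\le16/(\epsilon\rho^2)$, and the expected number of examples used to
reach $F_{s^*}$ is at most $64m/(\epsilon\rho)^2$.

Run the rounds until $N=\lceil1280\,m/(\epsilon\rho)^2\rceil$ examples have been
used. By Markov's inequality, $F_{s^*}$ is reached with probability at least
$19/20$. Return the classifier $\sign F_s$ that does best on
$O(\log(N)/\epsilon)$ further examples. By Chernoff's bound, with probability at
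least $19/20$ its error is at most $\epsilon/2$ plus twice the least error of a
candidate. In total the error is at most $(32/\gamma)\OPT(\cd)+\epsilon$. Since
$1/\rho$ is moderate, $O(n^{1+\delta}/\epsilon^2)$ examples are used.
\end{proof}

\section{A subspace that correlates with every halfspace}\label{sec:subspace}

In this section we prove Theorem \ref{thm:subspace} from four lemmas, whose
proofs are in the appendix. Write
$\inner{w,x_e}=\sum_{i=1}^ka_{e,i}w_{j(e,i)}$, allowing zero coefficients. After
scaling the vectors we may assume that $|a_{e,i}|\le1$.

{\bf Splitting the features.} The parts in the next lemma will be our new
features.

\begin{lemma}\label{lem:split}
There are an integer $r=O(\log\log m)$ and a moderate $\Lambda_0$ for which the
following can be computed in polynomial time: a set $\Omega_0\subseteq[m]$ of
size at least $m/2$, and partitions $\cp_1,\ldots,\cp_k$ of $\Omega_0$, such that
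\begin{itemize}
\item $\cp_i$ has $O(nm^\delta)$ parts, and $j(\cdot,i)$ is constant on each of
them;
\item for every type $T$, every word $W$ over $T$ of length at most $(30kr)^k$
that covers $T$ $r$ times satisfies
\begin{equation}\label{eq:mix}
W\le\Lambda_0\av_T\quad\text{entrywise.}
\end{equation}
\end{itemize}
\end{lemma}

Next we replace each example by $2k$ slightly perturbed copies. This serves only
to make the rescaling procedure terminate. Each $h$ in Theorem
\ref{thm:subspace} gives a feasible system $h_e\inner{w,x_e}\ge1$, which has a
solution of polynomial bit length. So we can fix $\xi\in(0,1)$, of polynomial
bit length, such that every such $h$ is realized by some $w$ with
$|\inner{w,x_e}|>\xi\|w\|_\infty$ for all $e$. Let
\[
\Omega=\Omega_0\times[k]\times\{\pm\},\qquad
a_{(e,l,\pm),i}=a_{e,i}\pm\xi\cdot1[l=i].
\]
The $2k$ points over $e\in\Omega_0$ form a \emph{bundle}. Pull the partitions
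back to $\Omega$. This divides the entries of all nonempty words by $2k$, so
(\ref{eq:mix}) still holds. From now on we work in $\Omega$.

\begin{lemma}\label{lem:closure}
If $\theta\in(0,1)$ and $1/\theta$ is moderate, then there is a moderate $\Gamma$
such that $|\cl_\theta(X)|\le\Gamma|X|$ for all $X\subseteq\Omega$.
\end{lemma}

{\bf Rescaling the examples.} A \emph{scaling} is a function
$\phi:\Omega\to(0,\infty)$ that is constant on bundles. Given a scaling, define
for $P\in\cp_i$ and for a type $T$
\[
v_P(e)=\phi(e)\,a_{e,i}\,1[e\in P],\qquad
V_T=\mathrm{span}\{v_P\mid P\in\cp_i,\ i\in T\}\subseteq\R^\Omega .
\]
A \emph{system of level $j$} consists of a scaling and, for each type $S$ with
$|S|\le j$ and each $S$-block $Q$, a space $U_Q\subseteq V_S$ of vectors
supported in $Q$. At level one we require $U_P=\mathrm{span}(v_P)$. We denote by
$\Pi_S$ the projection on the sum of the spaces $U_Q$ over all $S$-blocks.

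A \emph{$T$-expansion} of a vector $z$ is a family $u$ of vectors $u_Q\in U_Q$,
indexed by the blocks of level at most $j$ whose type is contained in $T$, with
$\sum_Qu_Q=z$. Norms of $u$ are the norms of the concatenation of the $u_Q$. The
system is \emph{$\Lambda$-good}, where $\Lambda\ge1$, if it has two properties.
\begin{itemize}
\item {\em Flatness:} $\|v\|_\infty^2\le\Lambda\|v\|^2/|Q|$ for every block $Q$
of level at most $j$ and every $v\in U_Q$.
\item {\em No cancellation:} for $|T|\le j$, every $z\in V_T$ has a
$T$-expansion with $\|u\|\le\Lambda\|z\|$.
\end{itemize}
Flatness says that the diagonal entries of $\Pi_{U_Q}$ are at most
$\Lambda/|Q|$. Together with $\|v\|^2\le\|v\|_1\|v\|_\infty$, it gives
\begin{equation}\label{eq:flat}
|\Pi_S|\le\Lambda\av_S\ \text{ entrywise},\qquad
|Q|\,\|v\|_\infty\le\Lambda\|v\|_1\ \text{ for }v\in U_Q .
\end{equation}

For a type $T$, consider tuples $u=(u_S)$ of vectors in $\R^\Omega$, indexed by
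the types $S\subseteq T$ with $|S|\le j$. A $T$-expansion is such a tuple, after
adding up the blocks of each type. Define
\[
A_Tu=\sum_S\Pi_Su_S,\qquad G_T=A_T^{\top}A_T .
\]
The range of $A_T$ is $V_T$. Both operators act separately on each $T$-block.

\begin{lemma}\label{lem:estimates}
For every moderate $\Lambda$ there is a moderate $M\ge1$ such that every
$\Lambda$-good system of level $j$ satisfies the following.
\begin{enumerate}
\item[(a)] If $|T|\le j$, then every $z\in V_T$ has a $T$-expansion with
$\|u\|_1\le M\|z\|_1$.
\item[(b)] If $|T|=j+1$, and $u$ is in the range of $G_T$ and is supported in a
$T$-block $Q$, then $\|u\|_\infty\le M\|G_Tu\|_\infty+M\|u\|/\sqrt{|Q|}$.
\end{enumerate}
\end{lemma}

Part (b) limits the number of new cancellations in a block. It drives the proof
of the last lemma.

\begin{lemma}\label{lem:build}
A $\Lambda$-good system of level $k$, with $\Lambda$ moderate, can be computed in
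polynomial time.
\end{lemma}

\begin{proof} (of Theorem \ref{thm:subspace})
Compute the system of Lemma \ref{lem:build}, and let $M$ be as in Lemma
\ref{lem:estimates}. Put $\theta=1/(4\Lambda M)$, and let $\Gamma$ be as in Lemma
\ref{lem:closure}.

Take $h$ as in the theorem, and view it as a function on $\Omega$ that is
constant on bundles. Realize it by $w$ with $|\inner{w,x_e}|>\xi\|w\|_\infty$.
The vector
\[
z(e,l,\pm)=\phi(e,l,\pm)\left(\inner{w,x_e}\pm\xi w_{j(e,l)}\right)
\]
lies in $V_{[k]}$, has no zero entry, and has sign $h$.

Call a block $Q$ \emph{visible} if $\|\Pi_{U_Q}h\|^2>\theta^2|Q|$. Let $B$ be the
$\theta$-closure of the union of the visible blocks. We claim that $B=\Omega$.

Suppose not. Among all families $u_Q\in U_Q$ whose sum $z'$ agrees with $z$
outside $B$, choose one that minimizes $\|u\|_1$. Then $u\ne0$, and $u_Q=0$
whenever $Q\subseteq B$. Any other block $Q$ is not visible and has at most
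$\theta|Q|$ points in $B$. So both $|\inner{h,u_Q}|$ and $\|u_Q1_B\|_1$ are at
most $\theta|Q|\,\|u_Q\|_\infty\le\theta\Lambda\|u_Q\|_1$, by (\ref{eq:flat}).
Since $h$ is the sign of $z'$ outside $B$,
\[
\|z'\|_1\le\inner{h,z'}+2\|z'1_B\|_1\le3\theta\Lambda\|u\|_1 .
\]
By Lemma \ref{lem:estimates}(a), $z'$ has an expansion of $\ell_1$ norm at most
$\frac34\|u\|_1$. This contradicts the choice of $u$ and proves the claim.

By Lemma \ref{lem:closure}, the visible blocks cover at least $|\Omega|/\Gamma$
points. So those of some one type $S$ cover at least $|\Omega|/(K\Gamma)$
points. They are disjoint, and hence
\[
\|\Pi_{V_{[k]}}h\|^2\ge\|\Pi_Sh\|^2\ge\frac{\theta^2|\Omega|}{K\Gamma}.
\]
Averaging a vector over the bundles preserves its inner product with $h$ and
does not increase its norm. Let $V$ consist of the averaged vectors of
$V_{[k]}$, viewed as functions on $\Omega_0$ and extended by zero to $[m]$. Then
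$\|\Pi_Vh\|^2\ge\theta^2m/(2K\Gamma)$. The dimension of $V$ is at most the total
number of parts, which is $O(nm^\delta)$.
\end{proof}

\section{Discussion}

For halfspaces over sparse vectors, the polynomial cost in data of efficient
learning appears only when the noise rate is $n^{-o(1)}$. Below that rate,
$n^{1+\delta}$ examples suffice for every constant sparsity.

Theorem \ref{thm:subspace} also shows directly why the reduction from refutation
in \cite{DLS13} cannot reach low noise, however the instances are chosen. Give
random labels $\mathbf y$ to any $n^{1+\delta}$ sparse vectors, and apply the
theorem with a smaller $\delta$. Then $\E\|\Pi_V\mathbf y\|^2=\dim V=o(\gamma m)$.
So with high probability the length of this projection certifies that every
halfspace errs on an $n^{-o(1)}$ fraction of the points.

{\bf Open questions.} Our ratio is not constant, and we made no attempt to keep
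the exponent $c$ or the hidden constants small. We do not know whether a ratio
depending only on $k$ and $\delta$ is achievable with $n^{1+\delta}$ examples,
even for $k=3$. It would also be interesting to reduce the sample size to
$\tilde O(n)$, and to let $k$ grow with $n$.

\newpage
\appendix

\section{Proofs of the lemmas of Section \ref{sec:subspace}}

\subsection{Proofs of Lemma \ref{lem:split} and Lemma \ref{lem:closure}}

Let $C=\lceil2K/\delta\rceil$. Consider any $k$ partitions of a set of at most
$m$ points. For a set $X$, let $X^{(i)}$ be the union of the parts of $\cp_i$
that meet $X$. A nonempty subset $X$ of an $S$-block $Q$ is an \emph{$S$-cut} if
\[
\frac{|Q|}{|X|}>\prod_{i\in S}\left(\frac{3|X^{(i)}|}{|X|}\right)^C .
\]

\begin{proposition}\label{prop:cut}
There are an integer $r=O(\log\log m)$ and a moderate $\Lambda_0$ with the
following property. Given a word over $T$ that covers $T$ $r$ times and violates
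(\ref{eq:mix}), one can find a cut in time polynomial in $m$ and the length of
the word.
\end{proposition}

\begin{proof}
Let $H$ denote entropy. For a probability vector $\nu$, let
\[
d_S(\nu)=\sum_e\nu(e)\log\frac{\nu(e)}{\av_S\nu(e)}=H(\av_S\nu)-H(\nu).
\]
This is nonnegative and increases with $S$. We write $d_i$ and $\av_i$ when
$S=\{i\}$.

{\em Step 1: an entropy inequality.} In each $S$-block $Q$, divide the support
of $\nu$ into \emph{$S$-classes} according to the nonnegative integers
\[
\left\lfloor\log_2\frac{\nu(Q)}{\nu(e)}\right\rfloor
\qquad\text{and}\qquad
\left\lfloor\log_2\frac{\nu(Q)}{\av_i\nu(e)}\right\rfloor,\quad i\in S.
\]
We claim that if no $S$-class is an $S$-cut, then
\begin{equation}\label{eq:entropy}
d_S(\nu)\le C\sum_{i\in S}d_i(\nu)+\sigma,
\qquad\text{where }\sigma=O(\log\log m).
\end{equation}
Both sides are averages over the $S$-blocks of the same expressions for the
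conditional distributions. So we may assume that $\nu(Q)=1$. For $e$ in a class
$X$ we have $\nu(X)/2\le\nu(e)|X|\le2$ and $\av_i\nu(e)\,|X^{(i)}|\le2$. As $X$
is not a cut,
\[
|Q|\nu(e)\le\frac{2|Q|}{|X|}\le
2\prod_{i\in S}\left(\frac{12\,\nu(e)}{\av_i\nu(e)\,\nu(X)}\right)^C .
\]
Take logarithms and average over $e\sim\nu$. The average of $\log(1/\nu(X))$ is
the entropy of the class. The class is described by at most $k+1$ nonnegative
integers, each of mean at most $\log_2m$. A nonnegative integer variable of mean
$\mu$ has entropy at most $1+\log(1+\mu)$. This proves (\ref{eq:entropy}).

{\em Step 2: conditioning the walk.} Let $W=\av_{S_1}\cdots\av_{S_p}$ be the
given word. There are points $e,e'$ in a $T$-block $Q$ with
$\kappa:=\log(|Q|W(e,e'))>\log\Lambda_0$. Let $e_0=e$, and let $e_s$ be uniform
in the $S_s$-block of $e_{s-1}$. Let $\nu_s$ be the law of $e_s$ conditioned on
$e_p=e'$. The vectors $\nu_s$ and all their classes can be computed in
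polynomial time. We assume that none of these classes is a cut, and derive a
contradiction for suitable $r$ and $\Lambda_0\ge1$.

Put $c_s=d_T(\nu_s)=\log|Q|-H(\nu_s)$, $a_s=d_{S_s}(\nu_{s-1})$ and
$b_s=d_{S_s}(\nu_s)$. For every $R\supseteq S_s$ we have
$\av_R\nu_{s-1}=\av_R\nu_s$, and so
\begin{equation}\label{eq:step}
d_R(\nu_s)-d_R(\nu_{s-1})=b_s-a_s .
\end{equation}
The conditioned walk has relative entropy $\log(1/W(e,e'))=c_p-\kappa$ with
respect to the unconditioned walk. Let $Q_s$ be the $S_s$-block of $e_s$, which
is determined by $e_{s-1}$. By the chain rule, with all terms computed for the
conditioned walk,
\[
c_p-\kappa=\sum_s\big(\E\log|Q_s|-H(e_s\mid e_0,\ldots,e_{s-1})\big)
\ge\sum_s\big(\E\log|Q_s|-H(e_s\mid Q_s)\big)=\sum_sb_s .
\]
Put $\alpha_s=\sum_{u>s}a_u$ and $\beta_s=\sum_{u\le s}b_u$. Using
(\ref{eq:step}) with $R=T$, we get
\begin{equation}\label{eq:lower}
\kappa+\alpha_s+\beta_s\le c_s\le\log m\qquad\text{for all }s.
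\end{equation}

{\em Step 3: one segment.} Suppose that $S_{s+1}\cup\dots\cup S_{s'}=T$, and let
$\eta=\sum_{s<u\le s'}(a_u+b_u)$. Put $R_u=S_{s+1}\cup\dots\cup S_u$ and
$f_u=d_{R_u}(\nu_u)$, so that $f_{s+1}=b_{s+1}$ and $f_{s'}=c_{s'}$. If
$R_{u+1}=R_u$, then $f_{u+1}\le f_u+b_{u+1}$ by (\ref{eq:step}). Otherwise,
which happens fewer than $k$ times, (\ref{eq:step}) and (\ref{eq:entropy}) give
\[
f_{u+1}\le d_{R_{u+1}}(\nu_u)+b_{u+1}\le Ck(f_u+a_{u+1})+\sigma+b_{u+1}.
\]
Hence $c_s\le c_{s'}+\eta\le C'(\eta+\sigma)$, where $C'=2k(Ck)^k$.

Choose $\Lambda_0=\lceil\exp(C'\sigma+2)\rceil$. By (\ref{eq:lower}),
\[
(1+\alpha_s)+(1+\beta_s)\le C'\eta
=C'(\alpha_s-\alpha_{s'})+C'(\beta_{s'}-\beta_s).
\]
So either $1+\alpha_{s'}\le(1-1/C')(1+\alpha_s)$ or
$1+\beta_{s'}\ge(1+1/C')(1+\beta_s)$. In both cases the ratio
$(1+\beta)/(1+\alpha)$ grows across the segment by a factor of at least
$1+1/C'$. By (\ref{eq:lower}), this ratio stays between $1/(1+\log m)$ and
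$1+\log m$. So there are at most $4C'\log(1+\log m)$ segments. Taking $r$ to be
the next larger integer gives the contradiction.
\end{proof}

\begin{proof} (of Lemma \ref{lem:split})
Let $D=\lceil m/n\rceil$ and $g=9k+\delta\log m$. Start with $\Omega_0=[m]$. Form
$\cp_i$ by grouping the points according to $j(\cdot,i)$ and dividing the groups
into parts of size at most $D$, using at most $2n$ parts in all. Repeat the
following two moves as long as one of them applies.
\begin{itemize}
\item If some part has size at most $D\exp(-g)$, delete one of its points from
$\Omega_0$.
\item If some word of length at most $(30kr)^k$ violates the conclusion of the
lemma, find an $S$-cut $X$ by Proposition \ref{prop:cut}. For each $i\in S$,
split every $P\in\cp_i$ into $P\cap X$ and $P\setminus X$.
\end{itemize}
The number of words to be checked is moderate. A cut is a proper subset of a
connected component, so the second move splits at least one part. There are
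therefore $O(m)$ moves. At the end (\ref{eq:mix}) holds, and each partition has
at most $m\exp(g)/D=O(nm^\delta)$ parts.

It remains to count the deletions. Let $P_i(e)$ and $Q_S(e)$ be the part and the
block that contain $e$, and let
\[
\Phi=\sum_{e\in\Omega_0}\left(C\sum_i\log\frac{D}{|P_i(e)|}
+\sum_S\log|Q_S(e)|\right).
\]
All terms are nonnegative. Initially
$\sum_e\log(D/|P_i(e)|)\le\sum_eD/|P_i(e)|\le2nD\le4m$, so
$\Phi\le m(4Ck+K\log m)\le Cm(g-k)/2$. Neither move enlarges a block. A deletion
removes a summand of at least $Cg$ and raises the others by at most $Ck$ in
total. So it lowers $\Phi$ by at least $C(g-k)$.

Splitting $x$ points off a part of size $p$ raises $\sum_e\log(D/|P_i(e)|)$ by at
most $x\log(3p/x)$. By concavity, the second move raises this sum by at most
$|X|\log(3|X^{(i)}|/|X|)$ for each $i\in S$. It also makes $X$ a union of
$S$-blocks, which lowers $\sum_e\log|Q_S(e)|$ by at least $|X|\log(|Q|/|X|)$.
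Since $X$ is a cut, $\Phi$ does not increase. Hence there are at most $m/2$
deletions.
\end{proof}

\begin{proof} (of Lemma \ref{lem:closure})
Let $T=S\cup S'$ and let $Q$ be a $T$-block. Let $Y\subseteq Q$ be a union of
$S$-blocks and $Y'\subseteq Q$ a union of $S'$-blocks. The matrix
$W=\av_{S'}\av_S\av_{S'}$ is positive semi-definite, and (\ref{eq:mix}) applies
to $W^r$. By Jensen's inequality for the spectral measure of $1_{Y'}$,
\[
\|\av_S1_{Y'}\|^2=\inner{1_{Y'},W1_{Y'}}
\le|Y'|^{1-1/r}\inner{1_{Y'},W^r1_{Y'}}^{1/r}
\le|Y'|\left(\Lambda_0|Y'|/|Q|\right)^{1/r}.
\]
Therefore
\begin{equation}\label{eq:overlap}
|Y\cap Y'|=\inner{1_Y,\av_S1_{Y'}}
\le\sqrt{|Y||Y'|}\left(\Lambda_0|Y'|/|Q|\right)^{1/(2r)} .
\end{equation}

Define $\Gamma_0=1$, $\theta_1=\theta$, $\Gamma_j=4K\Gamma_{j-1}/\theta_j$ and
$\theta_{j+1}=\Gamma_j^{-2r}/\Lambda_0\le\theta_j$. The numbers
$\Gamma_1,\ldots,\Gamma_k$ are moderate. Start with $B=X$. Call a block
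$Q\not\subseteq B$ of level $j$ \emph{eligible} if $|Q\cap B|>\theta_j|Q|$. As
long as there are eligible blocks, add to $B$ one of the highest level. The final
set is $\theta$-closed. Let $n_S$ be the total size of the added $S$-blocks.

When an $S$-block is added, more than a $\theta_{|S|}$ fraction of it is covered
by $X$ and by earlier blocks. The types $S'$ of the earlier blocks that meet it
do not contain $S$, since otherwise it would already lie in $B$. Sum over the
added $S$-blocks. The set $X$ contributes at most $|X|$, and a type
$S'\subsetneq S$ contributes at most $n_{S'}$.

Now let $S'$ be incomparable with $S$, so that $T=S\cup S'$ is larger than both.
In a $T$-block $Q$ in which some $S$-block is added, let $Y$ be the union of the
added $S$-blocks. Let $Y'$ be the union of the $S'$-blocks added in $Q$ before
the last of these. At that moment $Q$ was neither contained in $B$ nor eligible,
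so $|Y'|\le\theta_{|T|}|Q|$. By (\ref{eq:overlap}) and Cauchy--Schwarz, $S'$
contributes at most $\sqrt{n_Sn_{S'}}/\Gamma_{|T|-1}$.

Let $S$ attain $\mu=\max_Sn_S/\Gamma_{|S|}$. Each type contributes at most
$\Gamma_{|S|-1}\mu$, so
\[
4K\Gamma_{|S|-1}\mu=\theta_{|S|}n_S\le|X|+K\Gamma_{|S|-1}\mu .
\]
Thus $\mu\le|X|$, and $|\cl_\theta(X)|\le|B|\le(1+K\Gamma_k)|X|$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:estimates}}

The idea is to eliminate unknowns as in the block Gauss--Seidel method. For each
$i$, the components of $u$ whose type avoids $i$ can be recovered from $G_Tu$
and the components whose type contains $i$. Doing this for all $i\in T$ in turn
produces words that cover $T$.

\begin{proof} (of Lemma \ref{lem:estimates})
An operator on tuples of vectors is an array of $\Omega\times\Omega$ matrices.
Say that it is \emph{dominated with length $p$} if each of these matrices is
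bounded entrywise, in absolute value, by a moderate multiple of the sum of all
words over $T$ of length at most $p$. We only use $p\le(30kr)^k$, so the number of
words is moderate. A dominated operator therefore has moderate norm on $\ell_1$
and on $\ell_\infty$. Domination is preserved by transposes, and by sums and
products of $O(\log\log m)$ operators with a common bound. Lengths add in a
product. By (\ref{eq:flat}), $A_T$ and $G_T$ are dominated with lengths $1$
and $2$.

We prove by induction on $|T|$ that if $|T|\le j$, then $G_T^+$ is dominated with
length $(30kr)^{|T|}$. This gives (a), since $G_T^+A_T^{\top}z$ is a
$T$-expansion of $z\in V_T$. Part (b) will be obtained along the way. For
$|T|=1$ we have $G_T^+=\Pi_T$.

Let $2\le|T|\le j+1$, and write $G=G_T$ and $p=(30kr)^{|T|-1}$. For $i\in T$, let
$G_i$ be $G_{T\setminus\{i\}}$, padded with zeros on the types that contain $i$.
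By induction $G_i^+$ is dominated with length $p$. Let $J_i$ apply $\Pi_S$ to the
component $u_S$ if $i\in S$, and set it to zero otherwise.

Let $u$ be in the range of $G$. Then $u=(\Pi_Sv)_S$ for some $v$, so
$u'=u-J_iu$ is in the range of $G_i$. Hence $u'=G_i^+G_iu'=G_i^+Gu'$, that is,
\[
u=G_i^+Gu+N_iu,\qquad\text{where }N_i=(I-G_i^+G)J_i .
\]
Let $i_1,i_2,\ldots$ run through the elements of $T$ cyclically, $r$ times. By
substituting these identities one after the other into the last term, we get
\begin{equation}\label{eq:parametrix}
u=RGu+Nu,\qquad
R=\sum_sN_{i_1}\cdots N_{i_{s-1}}G_{i_s}^+,\qquad
N=N_{i_1}\cdots N_{i_{r|T|}} .
\end{equation}
Each $N_i$ is dominated with length $p+3\le2p$, so $R$ and $N$ are dominated with
length $2krp$. Moreover, because of the factor $J_i$, the bound on $N_i$ needs
only words whose last type contains $i$. So the bound on $N$ needs only words
that cover $T$ $r$ times. By (\ref{eq:mix}), there is a moderate $M'$ such that
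\begin{equation}\label{eq:smooth}
\text{each matrix in $N$ is bounded entrywise, in absolute value, by }M'\av_T .
\end{equation}
If $u$ is supported in a $T$-block $Q$, it follows that
$\|Nu\|_\infty\le KM'\|u\|/\sqrt{|Q|}$. Together with (\ref{eq:parametrix}), this
proves (b).

To complete the induction, suppose that $|T|\le j$. The no cancellation property
gives $\|G^+\|\le\Lambda^2$. Let $X$ be $GG^+$ or $G^+$. It is symmetric, its
range is that of $G$, and it acts separately on each $T$-block. By
(\ref{eq:parametrix}), $X=RGX+NX$. Substituting the transpose of this identity
into its last term gives
\[
X=RGX+N(RGX)^{\top}+NXN^{\top}.
\]
By (\ref{eq:smooth}), a row of $N$ indexed by a point of a $T$-block $Q$ is
supported in $Q$ and has squared norm at most $KM'^2/|Q|$. So each matrix in
$NXN^{\top}$ is bounded entrywise by $KM'^2\Lambda^2\av_T$.

For $X=GG^+$ we have $GX=G$, so $GG^+$ is dominated with length $4krp+2$. For
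$X=G^+$ we have $GX=GG^+$, so $G^+$ is dominated with length
$8krp+2\le(30kr)^{|T|}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:build}}

We first show that a good system survives any rescaling whose level sets are
closed, however large the range of the factors.

\begin{proposition}\label{prop:stable}
Consider a $\Lambda$-good system of level $j$, and let
$\theta=1/(32K\Lambda^3)$. Let $\Delta:\Omega\to\{0,1,2,\ldots\}$ be constant on
bundles, and suppose that all the sets $\{\Delta\ge s\}$ are $\theta$-closed.
Multiply the scaling and all the spaces $U_Q$ pointwise by $\psi=2^{-\Delta}$.
The resulting system is $5\Lambda$-good.
\end{proposition}

\begin{proof}
All spaces in this proof are those of the original system. Let $\Delta_Q$ be the
minimum of $\Delta$ on $Q$, and let $\psi_Q=2^{-\Delta_Q}$. If $B$ is
$\theta$-closed and $Q\not\subseteq B$, then flatness gives
\begin{equation}\label{eq:little}
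\|v1_B\|^2\le\theta\Lambda\|v\|^2\qquad\text{for }v\in U_Q .
\end{equation}
This applies to $B=\{\Delta>\Delta_Q\}$. So $\|\psi v\|^2\ge\psi_Q^2\|v\|^2/2$,
while $\|\psi v\|_\infty\le\psi_Q\|v\|_\infty$. The new system is thus flat with
constant $2\Lambda$.

Fix $T$ with $|T|\le j$. We claim that if $z\in V_T$ is supported in a
$\theta$-closed set $B$, then it has a $T$-expansion of norm at most
$2\Lambda\|z\|$ that uses only blocks contained in $B$. Take an expansion $u$
with $\|u\|\le\Lambda\|z\|$, and let $z_1=\sum_{Q\not\subseteq B}u_Q\in V_T$.
Since $z_1=z-\sum_{Q\subseteq B}u_Q$, it is supported in $B$. By
(\ref{eq:little}), $\|z_1\|^2\le K\theta\Lambda\|u\|^2\le\|z\|^2/4$. Repeating
with $z_1$ and summing the geometric series proves the claim.

Now take any $z\in V_T$, and a $T$-expansion $u$ that minimizes
$\mu=\sum_Q\psi_Q^2\|u_Q\|^2$. The vector $z^s=\sum_{\Delta_Q=s}u_Q$ is supported
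in $\{\Delta\ge s\}$. By the claim it has an expansion $u^s$ of norm at most
$2\Lambda\|z^s\|$ that uses only blocks with $\Delta_Q\ge s$. The sum of the
$u^s$ is an expansion of $z$. By Cauchy--Schwarz,
$\psi_Q^2\|\sum_{s\le\Delta_Q}u^s_Q\|^2\le\frac43\sum_s4^{-s}\|u^s_Q\|^2$. So the
minimality of $\mu$ gives
\[
\mu\le\tfrac{16}{3}\Lambda^2\sum_s4^{-s}\|z^s\|^2 .
\]
Let $f(e)=\sum\psi_Q|u_Q(e)|$, where the sum is over the blocks $Q\ni e$ with
$\Delta_Q<\Delta(e)$. By (\ref{eq:little}), $\|f\|^2\le K\theta\Lambda\mu$. At
each point $e$ we have $\sum_{s<\Delta(e)}4^{-s}z^s(e)^2\le f(e)^2$. For
$s=\Delta(e)$ we have $2^{-s}|z^s(e)|\le\psi(e)|z(e)|+f(e)$, and for larger $s$
we have $z^s(e)=0$. Hence
\[
\mu\le\tfrac{16}{3}\Lambda^2\left(2\|\psi z\|^2+3K\theta\Lambda\mu\right)
=\tfrac{32}{3}\Lambda^2\|\psi z\|^2+\tfrac12\mu .
\]
So $(\psi u_Q)_Q$ is an expansion of $\psi z$ in the new system, of norm at most
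$\sqrt\mu\le5\Lambda\|\psi z\|$.
\end{proof}

\begin{proof} (of Lemma \ref{lem:build})
We build the system one level at a time.

{\em Level one.} Start with $\phi=1$. While there are a part $P$ and a point
$e\in P$ with $v_P(e)^2>8k^2\|v_P\|^2/|P|$, halve $\phi$ on the bundle of $e$.
Consider $\sum_P|P|\log(\|v_P\|^2/|P|)$, summed over the parts of all $k$
partitions. It starts at no more than $k|\Omega|\log4$, and each step lowers it
by at least $6k^2$. The mean of $a_{\cdot,i}^2$ over a bundle is at least
$\xi^2/k$. So, by Jensen's inequality, after $p$ steps the sum is at least
\[
k\sum_{e\in\Omega}\log\left(\phi(e)^2\xi^2/k\right)
\ge-k|\Omega|\log(k/\xi^2)-3k^2p .
\]
The process therefore stops after polynomially many steps. The result is an
$8k^2$-good system of level one, since distinct parts of one partition are
disjoint.

{\em From level $j$ to level $j+1$.} Suppose that we have a $\Lambda$-good system
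of level $j<k$. Let $\theta$ be as in Proposition \ref{prop:stable}, let $\Gamma$
be given by Lemma \ref{lem:closure}, and let $M$ be given by Lemma
\ref{lem:estimates} for $5\Lambda$. Put
\[
\tau=\frac1{2M},\qquad L=64kK^2M^2\Gamma .
\]
We maintain a function $\Delta$ as in Proposition \ref{prop:stable}, starting
from $\Delta=0$. The \emph{current} system is the given one multiplied by
$2^{-\Delta}$. It is always $5\Lambda$-good, and all notation below refers to it.

Let $|T|=j+1$ and let $Q$ be a $T$-block. Let $Z_Q\subseteq V_T$ be spanned by
the eigenvectors of $A_TA_T^{\top}$ that are supported in $Q$ and have eigenvalue
in $(0,\tau)$. Let $v_1,\ldots,v_d$ be an orthonormal eigenbasis of $Z_Q$, with
eigenvalues $\lambda_1,\ldots,\lambda_d$, and put $\lev_Q(e)=\sum_av_a(e)^2$. The
tuples $u^a=A_T^{\top}v_a/\sqrt{\lambda_a}$ are orthonormal eigenvectors of
$G_T$, with the same eigenvalues. If $\kappa$ is the maximum of
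$\|u\|_\infty/\|u\|$ on their span, then Lemma \ref{lem:estimates}(b) gives
$\kappa\le M\tau\kappa+M/\sqrt{|Q|}$. So for all $S$ and $e$,
\begin{equation}\label{eq:spread}
\sum_au^a_S(e)^2\le\kappa^2\le4M^2/|Q| .
\end{equation}

While $\lev_Q(e)\ge L/|Q|$ for some block $Q$ of level $j+1$ and some $e\in Q$,
we make the following step. Let $s=\Delta(e)+1$, and take the $\theta$-closure of
the union of $\{\Delta\ge s\}$ with the bundle of $e$. Let $Y$ be the set of
points of this closure with $\Delta<s$. Increase $\Delta$ by one on $Y$.

Since $\{\Delta\ge s-1\}$ is closed, $\Delta$ was equal to $s-1$ on $Y$. Also,
$Y$ is a union of bundles. So the step preserves the conditions on $\Delta$. At
all times $\{\Delta\ge s\}$, for $s\ge1$, is the closure of the union of the
bundles chosen in the steps with this value of $s$. By Lemma \ref{lem:closure},
the sets $Y$ of the first $p$ steps have total size at most $2k\Gamma p$.

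When no step applies, we set $U_Q=Z_Q$ for all blocks of level $j+1$. These
spaces are flat with constant $L$. Adding their projections to $A_TA_T^{\top}$
makes all its eigenvalues on $V_T$ at least $\tau$. This is the no cancellation
property for $T$, with constant $\tau^{-1/2}\le L$. We have obtained a
$\max(5\Lambda,L)$-good system of level $j+1$.

{\em The number of steps.} Let $\Psi_Q=\sum_a\log(\tau/\lambda_a)\ge0$, and let
$\Psi=\sum_Q|Q|\Psi_Q$, summed over the blocks of level $j+1$. For $z\in V_T$ let
\[
q(z)=\inner{z,(A_TA_T^{\top})^+z}.
\]
This is the least squared norm of a $T$-expansion of $z$ in the current system of
level $j$.

First we bound $\Psi$ from above. Write $z\in V_T$ as $\sum_Pw_Pv_P$, over the
parts of the partitions $\cp_i$ with $i\in T$. On a bundle, let $\omega$ be
$\phi^2$ times the sum of $w_P^2$ over the parts that contain the bundle. Because
of the perturbations $\pm\xi$, the bundle contributes at least $2\xi^2\omega$ to
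$\|z\|^2$. It contributes at most $8k\omega$ to $\sum_P\|w_Pv_P\|^2$. Hence
$q(z)\le(4k/\xi^2)\|z\|^2$. So $\lambda_a\ge\xi^2/(4k)$, and
$\Psi\le K|\Omega|^2\log(4k/\xi^2)$ for every scaling.

Next we bound the change of $\Psi$ in one step. Let $D$ be the diagonal matrix
that halves the coordinates in $Y$, and let primes denote quantities after the
step. Consider the matrices of the two forms $\tau q'$ and $\|\cdot\|^2$ in the
basis $Dv_1,\ldots,Dv_d$ of $DZ_Q$. By eigenvalue interlacing, $\Psi'_Q$ is at
least the logarithm of the ratio of their determinants.

The second matrix is $I-\frac34\sum_{e\in Y}(v_a(e)v_b(e))_{a,b}$. Its
determinant is at most $\exp\left(-\frac34\sum_{e\in Y\cap Q}\lev_Q(e)\right)$.
For the first matrix, let $z=\sum_a\sqrt{\lambda_a}\,c_av_a$. Every expansion of
$Dz$ after the step has the form $Du$, where $u$ is an expansion of $z$ before
it, and
\[
\inner{Du,D^{-1}u^a}=\inner{u,u^a}=\inner{z,v_a}/\sqrt{\lambda_a}=c_a .
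\]
So $q'(Dz)\ge c^{\top}\Sigma^{-1}c$, where $\Sigma$ is the Gram matrix of the
tuples $D^{-1}u^a$. The first determinant is therefore at least
$\exp(\Psi_Q)/\det\Sigma$. By (\ref{eq:spread}),
\[
\log\det\Sigma\le\tr(\Sigma-I)=3\sum_{e\in Y\cap Q}\sum_{S,a}u^a_S(e)^2
\le\frac{12KM^2|Y\cap Q|}{|Q|}.
\]
Multiply by $|Q|$ and sum over the blocks. Since $Y$ contains the point that
caused the step,
\[
\Psi'-\Psi\ge\tfrac34L-12K^2M^2|Y| .
\]
After $p$ steps, then, $\Psi\ge p\left(\frac34L-24kK^2M^2\Gamma\right)\ge p$. So
the number of steps is polynomial, and so is the bit length of the scaling.

{\em Precision.} The spaces $Z_Q$ need not be rational, but approximations
suffice. Using an approximate eigendecomposition, choose
$\tilde\tau\in[\tau/2,\tau]$ at inverse polynomial distance from the spectrum.
Approximate the eigenvectors in $Q$ with eigenvalue in $(0,\tilde\tau)$, and
project them exactly on $V_T$. This yields, in polynomial time, a rational space
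$\tilde Z_Q\subseteq V_T$ whose projection is within $\tau/(4|\Omega|)$, in
operator norm, of the projection on these eigenvectors.

Make a step only when a diagonal entry of $\Pi_{\tilde Z_Q}$ exceeds $(L+1)/|Q|$.
Then $\lev_Q(e)\ge L/|Q|$, so the bound on the number of steps is unchanged. At
the end set $U_Q=\tilde Z_Q$. Flatness holds with constant $L+1$, and the
eigenvalues on $V_T$ become at least $\tau/4$. All constants remain moderate, and
after $k$ levels the lemma follows.
\end{proof}

\end{document}
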